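# HOW MUCH INFORMATION CAN THE MVC FENCE RETAIN?

Claude

*Autonomous unpublished manuscript*

The mean and variance/covariance (MVC) measure of the fence method selects a covariance structure without using a likelihood. It depends on a matrix $T$ whose choice has been left to the user. This paper asks what fraction of the Gaussian information the best $T$ retains. In any linear mixed model with few covariance parameters, it retains nearly one half in all directions at once, and one half cannot be improved. For balanced clusters of size $k\ne3$ with a random intercept, the limiting answer is exactly $k/\{2(k-1)\}$. Attaining this value for an unstructured covariance matrix requires mixing independent clusters, and is impossible when $k=3$. With an estimated optimal $T$, the fence behaves like the likelihood fence applied to that fraction of the clusters. On the other hand, no general formula exists: the optimal efficiency has a closed form for two variance components, but no algorithm can compute it for three.

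**1. Introduction.** In 1975, two consecutive papers in *Biometrika* settled a twenty-year-old question: which design matrix makes least squares most inefficient (Bloomfield and Watson [2], Knott [10])? There is a model selection problem in which one *wants* the worst design.

The fence method of Jiang, Rao, Gu and Nguyen [9] keeps the models $M$ that satisfy

$$\hat Q_M\le \hat Q_{M_{\rm f}}+c_n\hat\sigma_{M,M_{\rm f}},\tag{1}$$

and selects the simplest of them. Here $\hat Q_M$ is a minimized measure of lack of fit, $M_{\rm f}$ is the full model and $\hat\sigma_{M,M_{\rm f}}$ estimates the standard deviation of the difference. For data $y\in\mathbb R^n$ with candidate mean $\mu$ and covariance matrix $V$, those authors proposed the MVC measure

$$Q=|(T'V^{-1}T)^{-1}T'V^{-1}(y-\mu)|^2,\tag{2}$$

where $T$ is any matrix of full column rank. This is the squared error of generalized least squares under an artificial design $T$. A wrong $V$ is therefore detected only to the extent that it makes this estimator inefficient. A square $T$ detects nothing, since $V$ then cancels. How should $T$ be chosen, and how much information does the best choice lose? We know of no treatment of this question, although the fence has a substantial literature (see Müller, Scealy and Welsh [13]).

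For a single direction of departure from the true $V$, the answer follows from the commutator inequality of [2]. Model selection, however, needs one $T$ that works in all directions. Since (2) turns out to be a hold-out validation score, there is also a connection with Stein [16] and Bachoc [1], who compared particular forms of cross-validation with likelihood, and with Dharamshi et al. [4], who computed the information in certain linear splits of Gaussian data. These studies do not optimize over all splits.

Our findings are: (i) half of the information can always be retained asymptotically if there are $o(n)$ covariance parameters; (ii) for clusters of size $k\ne 3$ the sharp constant is $k/\{2(k-1)\}$; (iii) the fence attains it with an estimated $T$; and (iv) the optimum is uncomputable already for three variance components.

Two ingredients come from quantum information theory. We reduce (ii) to a factorization problem for the Werner–Holevo channel [17]. The extremal matrices used there, and an inequality for $k=3$, are due to Mendl and Wolf [12] and Haagerup and Musat [7]. Result (iv) is a reduction from the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji et al. [8]. Encoding algebraic relations by correlations of unitary matrices is an idea found in Dykema and Juschenko [5] and Musat and Rørdam [14].

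In Section 2, we define the efficiency of (2), and in Section 3 we optimize it. Section 4 treats the resulting fence. Examples and remarks are in Sections 5 and 6, and proofs are in Section 7.

**2. The efficiency of an MVC measure.** We begin with the model $y_{ij}=\alpha_i+\varepsilon_{ij}$, $1\le i\le m$, $1\le j\le k$, with variance ratio $\gamma=\mathrm{var}(\alpha_i)/\mathrm{var}(\varepsilon_{ij})$. Let $T'y$ consist of the first $k-s$ observations of each cluster, and let $\bar y_i$ be the mean of the other $s$. Then (2) becomes

$$Q=\sum_{i=1}^m\sum_{j=1}^{k-s}\Big(y_{ij}-\frac{s\gamma}{1+s\gamma}\,\bar y_i\Big)^2.\tag{3}$$

In general, (2) is a weighted squared error for the best linear prediction of $T'y$ from the contrasts orthogonal to $T$; see (7) below. Choosing $T$ means choosing which linear combinations to hold out.

We write $\langle A,B\rangle=\mathrm{tr}(A'B)$ and $\|A\|^2=\langle A,A\rangle$. The space of symmetric $n\times n$ matrices with trace zero is $\mathcal S_n$, and $A^\circ$ is the traceless part of $A$. A *reflection* is a symmetric orthogonal matrix.

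Our concern is the covariance structure, so we take $\mu=0$ until Section 4 and write (2) as $Q(V)$. As $Q(cV)=Q(V)$, every model is assumed to have a free scale factor. Let $V_0$ be the true covariance matrix. The directions of departure from it form the space

$$\mathcal H=\{(V_0^{-1/2}\dot VV_0^{-1/2})^\circ\}\subset\mathcal S_n,$$

where $\dot V$ ranges over the span of the partial derivatives of $V$ at $V_0$ under the full model.

The ability of (1) to exclude a model is governed by the ratio of the mean to the standard deviation of a difference of $Q$'s ([9], Assumption A5). For $0\ne H\in\mathcal H$, put $V_t=V_0^{1/2}(I+tH)V_0^{1/2}$ and

$$\rho(Q,H)=\lim_{t\to0}\frac{[\mathrm E\{Q(V_t)-Q(V_0)\}]^2}{t^2\,\mathrm{var}\{Q(V_t)-Q(V_0)\}},$$

where $y\sim N(0,V_0)$ and $0/0=0$. For the negative log-likelihood, the mean and variance are asymptotic to $t^2\|H\|^2/4$ and $t^2\|H\|^2/2$, so $\rho=\|H\|^2/8$. We therefore define the efficiency of (2), and its optimal value, by

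$$e(T,H)=\frac{8\rho(Q,H)}{\|H\|^2},\qquad e(\mathcal H)=\sup_T\inf_{0\ne H\in\mathcal H}e(T,H).$$

LEMMA 1. *Let $U=2P-I$, where $P$ is the orthogonal projection onto the column space of $V_0^{-1/2}T$. Then*

$$e(T,H)\le\varphi(U,H):=\frac12\Big\{1-\frac{\mathrm{tr}(UHUH)}{\|H\|^2}\Big\},\tag{4}$$

*with equality if $T'V_0^{-1}T=I$. Hence $e(\mathcal H)=\max_U\min_{H}\varphi(U,H)$, the maximum being over reflections.*

If $H$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$, the rearrangement inequality for traces gives

$$\max_U\varphi(U,H)=\frac12\Big(1-\frac{\sum_i\lambda_i\lambda_{n+1-i}}{\sum_i\lambda_i^2}\Big).\tag{5}$$

This is the bound of [2]. It settles the case of two variance components, where $\dim\mathcal H=1$.

**3. Choosing $T$.**

3.1. *General mixed models.* The first result places no restriction on the design. The effects may be crossed or nested, and the data unbalanced.

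THEOREM 1. *Let $n\ge3$ and $d=\dim\mathcal H\ge1$.*

(i) *If $T=V_0^{1/2}F$, where $F$ consists of $\lceil n/2\rceil$ columns of a uniformly distributed rotation, then*

$$\mathrm E\sup_{0\ne H\in\mathcal H}\big|e(T,H)-\tfrac12\big|\le\frac{7d}{n-2}.$$

*In particular, $e(\mathcal H)\ge1/2-7d/(n-2)$.*

(ii) *If the full model has a variance component $\sigma^2ZZ'$ with $\mathrm{rank}(Z)=q$, $0<q<n$, then $e(\mathcal H)\le n/\{2(n-q)\}$.*

(iii) *There is an $\mathcal H$ with $d=n$ and $e(\mathcal H)=0$.*

Thus $e(\mathcal H)\to1/2$ whenever $d=o(n)$ and some random factor has $o(n)$ levels.

3.2. *Clustered data.* Now let $V=I_m\otimes\Sigma$, where $\Sigma$ is $k\times k$ and $k\ge2$. Then $\mathcal H=I_m\otimes\mathcal K$ for a subspace $\mathcal K\subset\mathcal S_k$. An unstructured $\Sigma$ corresponds to $\mathcal K=\mathcal S_k$. Write $e_m(\mathcal K)=e(I_m\otimes\mathcal K)$. Direct sums of reflections show that $me_m(\mathcal K)$ is superadditive, so that

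$$e_\infty(\mathcal K):=\lim_{m\to\infty}e_m(\mathcal K)=\sup_me_m(\mathcal K).$$

THEOREM 2. (i) *If $k\ne3$, then for every $\mathcal K$,*

$$e_\infty(\mathcal K)\ge\frac{k}{2(k-1)}.$$

*Equality holds if $\Sigma$ is unstructured, and whenever the full model has a random intercept.*

(ii) *If $k=3$, then $e_\infty(\mathcal K)\ge13/18$ for every $\mathcal K$, whereas $e_\infty(\mathcal S_3)\le131/180<3/4$.*

(iii) *If $T$ is required to be block diagonal over the clusters, the limiting optimum for an unstructured $\Sigma$ is $2\lfloor k^2/4\rfloor/\{(k-1)(k+2)\}\le1/2$.*

For an unstructured $\Sigma$, it is therefore strictly better to combine different clusters than to treat them separately, although they are independent. The constructions in Section 7.3 are explicit and use groups of at most 16 clusters.

3.3. *Three variance components.* One might hope to extend (5) to an arbitrary $\mathcal K$. This fails in the first case that (5) does not cover.

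THEOREM 3. *There is no algorithm which, given $k$, linearly independent rational matrices $H_1,H_2\in\mathcal S_k$ and a rational $\delta>0$, computes $e_\infty(\mathrm{span}\{H_1,H_2\})$ to within $\delta$. It is also undecidable whether this efficiency equals $7/8$.*

Every such pair comes from a mixed model. For a large integer $c$, take

$$\Sigma=\sigma_0^2(cI-H_1-H_2)+\sigma_1^2(cI+H_1)+\sigma_2^2(cI+H_2)$$

with equal, positive true variances. Each $e_m$ is computable, being a max–min of a polynomial over compact algebraic sets. It follows that there is no computable bound on the number of clusters that must be mixed to come within $\delta$ of the optimum.

**4. Large sample behavior of the fence.** The matrices $T$ above depend on $V_0$. We show that, for clustered data, $V_0$ can be estimated at no cost. Normality is not assumed. Let $Y$ be an $m\times k$ matrix of residuals, one row per cluster, and let $S=Y'Y/m$.

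ASSUMPTION A1. For some positive definite $\Sigma_0$, the matrix $\Xi_m=\sqrt m(\Sigma_0^{-1/2}S\Sigma_0^{-1/2}-I)$ converges in distribution to a random matrix $\Xi$.

ASSUMPTION A2. There are finitely many candidate models. Each is a set $\mathcal C_M$ of positive definite matrices, closed under positive scaling, whose members of trace one form a compact set. Call $M$ *true* if $\Sigma_0\in\mathcal C_M$. The full model is true, and for each true $M$ the sets $\sqrt m(\Sigma_0^{-1/2}\mathcal C_M\Sigma_0^{-1/2}-I)$ converge, in the Painlevé–Kuratowski sense, to a closed cone $\mathcal T_M$.

ASSUMPTION A3. The $U_m$ are nonrandom reflections such that $\varphi(U_m,I_m\otimes H)\to e>0$ for all $0\ne H\in\mathcal S_k$.

NOTE. The cone condition is that of Chernoff [3], and allows variance components on the boundary. Section 7.3 provides sequences satisfying Assumption A3 with $e=k/\{2(k-1)\}$ for $k\neq3$, and with $e=13/18$ for $k=3$.

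Let the columns of $F_1$ be an orthonormal basis of the $+1$ eigenspace of $U_m$. Let $\Omega$ be uniform on the $m\times m$ orthogonal matrices, independently of the data. Apply (2) to the stacked rows of $Y$, with $T=(\Omega\otimes S^{1/2})F_1$ and $V=I_m\otimes\Sigma$, and let $\hat Q_M$ be the minimum over $\Sigma\in\mathcal C_M$. Define

$$\Lambda_M(X)=\tfrac12\{\mathrm{dist}^2(X,\mathcal T_M)-\mathrm{dist}^2(X,\mathcal T_{M_{\rm f}})\}.$$

Finally, let $G$ be a symmetric Gaussian matrix, independent of $\Xi$, with $\langle G,K\rangle\sim N(0,2\|K\|^2)$ for symmetric $K$.

THEOREM 4. *Under Assumptions A1–A3, jointly over the true models,*

$$\hat Q_M-\hat Q_{M_{\rm f}}\ \xrightarrow{d}\ \Lambda_M(\sqrt e\,\Xi+\sqrt{1-e}\,G).\tag{6}$$

*For any other $M$, there is $\delta>0$ such that $\mathrm P(\hat Q_M-\hat Q_{M_{\rm f}}>\delta m)\to1$. Consequently, the fence selects a true model of minimum dimension with probability tending to one, provided that its thresholds $c_n\hat\sigma_{M,M_{\rm f}}$, $M\ne M_{\rm f}$, tend to infinity in probability and are $o_{\rm P}(m)$.*

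For the Gaussian likelihood, twice the corresponding difference converges to $\Lambda_M(\Xi)$ [3]. Suppose the rows of $Y$ are independent and centered normal with covariance matrix $\Sigma_0^{1/2}(I+\Delta/\sqrt m)\Sigma_0^{1/2}$. Then the likelihood limit has the law of $\Lambda_M(\Delta+G)$, and the limit in (6) has the law of $\Lambda_M(\sqrt e\,\Delta+G)$. The MVC fence with $m$ clusters thus behaves like the likelihood fence with $em$ clusters.

**5. Examples.**

5.1. *The nested error model.* Return to (3), with unit error variance. The variance of $\bar y_i$ is $(1+s\gamma)/s$. The conditional variance of the held-out mean is $(1+k\gamma)/\{(k-s)(1+s\gamma)\}$. The direction of a change in $\gamma$ has $\|H\|^2=mk(k-1)/(1+k\gamma)^2$. The definition then gives

$$e(T,H)=\frac{2s(k-s)(1+k\gamma)}{k(k-1)(1+s\gamma)^2}.$$

This equals the optimum $k/\{2(k-1)\}$ at $s=k/(2+k\gamma)$. For $k=20$ and $\gamma=1$, holding out half of each cluster has efficiency 0.091. Holding out all but one observation has efficiency 0.525, against an upper bound of 0.526.

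5.2. *Unstructured covariance matrices.* Table 1 evaluates Theorem 2. For $k=2$, take two standardized clusters $a,b\in\mathbb R^2$, and let $J$ be the rotation through a right angle. Predicting $a+Jb$ from $a-Jb$ is fully efficient, because $JHJ'=-H$ for all $H\in\mathcal S_2$. No split within clusters exceeds one half.

TABLE 1. *Limiting optimal efficiency*

| $k$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| Block diagonal $T$ | 0.500 | 0.400 | 0.444 | 0.429 | 0.450 | 0.463 |
| Unrestricted $T$ | 1 | 0.722–0.728 | 0.667 | 0.625 | 0.600 | 0.556 |
| Clusters per group in Section 7.3 | 2 | 3 | 2 | 16 | 2 | 2 |

**6. Concluding remarks.** A poorly chosen $T$ can discard most of the information about the covariance structure. A well chosen one costs at most a factor of about two, and for large clusters that cost is unavoidable. The same conclusions hold for squared error validation on any single linear split of correlated data.

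Some questions remain. We have not determined $e_\infty(\mathcal S_3)$ within the interval $[13/18,131/180]$. Estimation of $V_0$ has been justified only for balanced clusters, so Theorem 1 is a statement of local optimality. Our upper bounds are computed under normality, and do not exclude a higher relative efficiency under particular nonnormal laws.

**7. Proofs.** For a $k\times k$ matrix $H$, we write $\mathbf H=I\otimes H$. We use two standard facts. A quadratic form on $\mathcal S_k$ that is invariant under orthogonal conjugation is a multiple of $\|H\|^2$. Also, $\dim\mathcal S_k=(k-1)(k+2)/2$, and any orthonormal basis $(H_j)$ of $\mathcal S_k$ satisfies

$$\sum_jH_jXH_j=\tfrac12\{X'+\mathrm{tr}(X)I\}-X/k.\tag{$*$}$$

7.1. *Proof of Lemma* 1. If $T$ is square, both sides of (4) vanish. Otherwise write $V_0^{-1/2}T=F_1C$, where $(F_1,F_2)$ is orthogonal and $C$ is nonsingular. For positive definite $N$,

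$$(F_1'N^{-1}F_1)^{-1}F_1'N^{-1}=F_1'-BF_2',\qquad B=F_1'NF_2(F_2'NF_2)^{-1},\tag{7}$$

because the two sides agree on the columns of the nonsingular matrix $(F_1,NF_2)$. Take $N=I+tH$, $W=(CC')^{-1}$ and $z_j=F_j'V_0^{-1/2}y$. Then $z_1,z_2$ are independent standard normal vectors, and

$$Q(V_t)-Q(V_0)=-2z_1'WBz_2+z_2'B'WBz_2.$$

The mean is $\langle B,WB\rangle$ and the variance is $4\|WB\|^2+2\|B'WB\|^2$. Moreover, $B=tb(I+tF_2'HF_2)^{-1}$ with $b=F_1'HF_2$. If $b=0$, then $\rho=0$. Otherwise,

$$\rho=\frac{\langle b,Wb\rangle^2}{4\|Wb\|^2}\le\frac{\|b\|^2}{4},$$

with equality if $C'C=T'V_0^{-1}T=I$. Finally, $\mathrm{tr}(UHUH)=\|H\|^2-4\|b\|^2$, so $\varphi(U,H)=2\|b\|^2/\|H\|^2$. ∎

7.2. *Proof of Theorem* 1. (i) Here $U=OU_0O'$, with $O$ uniform on $SO(n)$ and $U_0$ a diagonal reflection of trace $s\in\{0,1\}$. By invariance, $\mathrm E(UAU)=\alpha A$ for $A\in\mathcal S_n$. By $(*)$,

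$$\alpha=\frac{n+s^2-2}{(n-1)(n+2)}\in\Big[0,\frac1{n+2}\Big].$$

Let $A,B\in\mathcal S_n$ have norm one, and put $f(O)=\mathrm{tr}(UAUB)$. For antisymmetric $K$, the derivative of $f(e^{tK}O)$ at zero is $\mathrm{tr}\{(KU-UK)(AUB+BUA)\}$. Hence $\|\nabla f\|\le4\|AUB\|$. Also,

$$\mathrm E\|AUB\|^2=\mathrm{tr}\{\mathrm E(UA^2U)B^2\}=\frac{1-\alpha}n+\alpha\,\mathrm{tr}(A^2B^2)\le\frac2n.$$

In this metric $SO(n)$ has Ricci curvature $(n-2)/4$, and so satisfies the Poincaré inequality $\mathrm{var}(f)\le4(n-2)^{-1}\mathrm E\|\nabla f\|^2$ (Meckes [11], Chapter 5). Thus $\mathrm{var}(f)\le128/(n-2)^2$.

Apply this to the $d^2$ pairs from an orthonormal basis of $\mathcal H$, and bound the operator norm of the resulting centered $d\times d$ matrix by its Frobenius norm. We obtain

$$\mathrm E\sup_{H\in\mathcal H,\,\|H\|=1}|\mathrm{tr}(UHUH)|\le\alpha+\frac{\sqrt{128}\,d}{n-2}\le\frac{14d}{n-2}.$$

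Lemma 1 completes the argument.

(ii) Let $K=V_0^{-1/2}ZZ'V_0^{-1/2}$, scaled to have trace one, and let $H=K-I/n\in\mathcal H$. Since $K$ is positive semidefinite of rank $q$,

$$\mathrm{tr}(UHUH)=\mathrm{tr}(UKUK)-\frac1n\ge-\frac1n,\qquad\|H\|^2\ge\frac1q-\frac1n.$$

Hence $\varphi(U,H)\le n/\{2(n-q)\}$.

(iii) Fix a unit vector $u$, and take $\mathcal H=\{(uv'+vu')^\circ:v\in\mathbb R^n\}$. Given $U$, the choice $v=Uu$ yields $H\neq0$ with $UHU=H$. ∎

7.3. *Proof of Theorem* 2. Let $U=(U_{ij})_{i,j\le l}$ be a reflection with $k\times k$ blocks. Let $\bar\varphi(U)$ be the average of $\varphi(U,\mathbf H_j)$ over an orthonormal basis of $\mathcal S_k$. Clearly $\min_H\varphi(U,\mathbf H)\le\bar\varphi(U)$.

Conversely, divide $m$ clusters into groups of $l$. On the $g$th group use $(I_l\otimes O_g)U(I_l\otimes O_g)'$, where the $O_g$ are independent uniform orthogonal matrices. On leftover clusters use the identity. By invariance and the strong law, the resulting $U_m$ satisfy $\varphi(U_m,\mathbf H)\to\bar\varphi(U)$ uniformly in $H$, almost surely. Fixing a realization gives Assumption A3 with $e=\bar\varphi(U)$ whenever this is positive. Therefore

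$$e_\infty(\mathcal K)\ge e_\infty(\mathcal S_k)=\sup_{l,U}\bar\varphi(U).$$

Write $X^s=(X+X')/2$. By $(*)$,

$$\sum_j\mathrm{tr}(X'H_jXH_j)=\|X^s\|^2+\tfrac12(\mathrm{tr}X)^2-\frac{k+2}{2k}\|X\|^2.$$

Summing over the blocks and using $\|U\|^2=lk$, we find

$$\bar\varphi(U)=\frac k{2(k-1)}-\frac{\sum_{i,j}\{2\|U_{ij}^s\|^2+(\mathrm{tr}\,U_{ij})^2\}}{2l(k-1)(k+2)}.\tag{8}$$

(i) The upper bound for a random intercept is Theorem 1(ii) with $q=m$, and that for $\mathcal S_k$ follows from (8). It remains to find a reflection all of whose blocks are antisymmetric. An orthogonal $X$ with such blocks suffices, since we may then take $U=\begin{pmatrix}0&X\\X'&0\end{pmatrix}$. For even $k$, let $X$ be an antisymmetric orthogonal $k\times k$ matrix.

For $k=5$ we use the construction in [7]. Let $\zeta=e^{2\pi i/3}$, and let $C$ be the circulant matrix with first row $(0,\zeta,\bar\zeta,\bar\zeta,\zeta)/2$. It is symmetric with zero diagonal. Its eigenvalues $\zeta\cos(2\pi j/5)+\bar\zeta\cos(4\pi j/5)$ have modulus one, so it is unitary. Let $\gamma_1,\ldots,\gamma_5$ be anticommuting Hermitian unitary $4\times4$ matrices, and let $\iota_a$ denote the coordinate vectors. With $\Gamma=\sum_a\gamma_a\otimes\iota_a\iota_a'$, the matrix

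$$X_0=\Gamma(I_4\otimes C)\Gamma=\sum_{a,b}C_{ab}\,\gamma_a\gamma_b\otimes\iota_a\iota_b'$$

is unitary and has antisymmetric $5\times5$ blocks. Take $X=\begin{pmatrix}\mathrm{Re}X_0&-\mathrm{Im}X_0\\\mathrm{Im}X_0&\mathrm{Re}X_0\end{pmatrix}$, which gives $l=16$. For odd $k\ge7$, use this reflection on five coordinates, and eight copies of the even construction on the other $k-5$.

(ii) Following [12], take $l=3$ and $U_{ij}=\iota_j\iota_i'-\frac23\iota_i\iota_j'$. Then $U$ is the swap of $\mathbb R^3\otimes\mathbb R^3$ minus twice the projection onto its fixed vector $\sum_i\iota_i\otimes\iota_i$, so it is a reflection. The sum in (8) equals $5/3$, which gives $\bar\varphi(U)=13/18$.

The upper bound follows from (8) and the inequality $\sum\|U^s_{ij}\|^2\ge2l/9$ of [7], whose argument we recall. Let $A$ be the symmetric matrix with blocks $U_{ij}-U_{ij}^s$, and let $\tau=\mathrm{tr}/(3l)$. We must show that $\tau(A^2)\le25/27$. There are three observations.

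First, the maps $\Phi_1(X)=\{\mathrm{tr}(X)I-X'\}/2$ and $\Phi_2(X)=\frac35\sum_jH_jXH_j$ have the form $\sum K_jXK_j'$ with $\sum K_jK_j'=I$. (For $\Phi_1$, use an orthonormal basis of the antisymmetric matrices.) Applied blockwise, they do not increase the operator norm. Since $(X-X')/2=X/3+\Phi_1(X)/2-5\Phi_2(X)/6$, the operator norm of $A$ is at most $5/3$.

Second, $\tau(A^2)=\tau(UA)\le\tau(|A|)$.

Third, write $A=\sum_{r=1}^3a_r\otimes L_r$, where $L_r$ is the matrix of the cross product with $\iota_r$. The $a_r$ are antisymmetric. Put $R=\sum a_r'a_r$. From $L_r'L_s=\delta_{rs}I-\iota_s\iota_r'$ we get $\mathrm{tr}A^2=2\,\mathrm{tr}R$ and $\mathrm{tr}A^4=2\,\mathrm{tr}R^2$. Hence $\tau(A^4)\ge\frac32\tau(A^2)^2$.

Now $x^4-11x^2+18x-8=(x-1)^2(x-2)(x+4)\le0$ on $[0,2]$. Apply this to $\frac65|A|$ and take traces. With $v=\frac{36}{25}\tau(A^2)$, the observations give $\frac32v^2+4v-8\le0$. Thus $v\le4/3$, as required.

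(iii) Here $U$ is block diagonal, and each $U_{ii}$ is a reflection. The smallest possible $(\mathrm{tr}\,U_{ii})^2$ is 0 for even $k$ and 1 for odd $k$. Substitution in (8) gives the stated bound, which the construction with $l=1$ attains. ∎

7.4. *Proof of Theorem* 3. We use the theorem of Ji et al. [8] in the following form (see Goldbring and Hart [6], Theorems 3.4 and 3.7).

*From a Turing machine one can compute a finite set $\mathcal X$, an integer $K$ and a set $\mathcal N\subset(\mathcal X\times\{1,\ldots,K\})^2$ with the following property. The machine halts if and only if, for every $\delta>0$, there are $l$ and $l\times l$ Hermitian projections $p_{xa}$ such that $\sum_ap_{xa}=I$ for all $x$ and $l^{-1}\mathrm{tr}(p_{xa}p_{yb})<\delta$ on $\mathcal N$.*

The set $\mathcal N$ lists the losing answers to the question pairs of positive probability. We may add to it all $(x,a,x,b)$ with $a\ne b$. Passing to real forms, we may take the projections real. Write $\|\cdot\|_2=l^{-1/2}\|\cdot\|$, and write $A\approx B$ if $\|A-B\|_2\to0$ along the sequence under consideration. All matrices below are bounded in operator norm, so $\approx$ respects products.

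*Step 1: equations with four terms.* Introduce unknown orthogonal $l\times l$ matrices $u_0$, $s_{xa}$ $(1\le a\le K)$ and $t_{xa}$ $(1\le a<K)$, and set $t_{x0}=u_0$, $t_{xK}=-u_0$. Consider the system

$$\begin{gathered}s_{xa}u_0'-u_0s_{xa}'+u_0u_0'-u_0u_0'=0,\qquad(t_{xa}-t_{x,a-1}-s_{xa}+u_0)u_0'=0,\\(u_0-s_{xa})(u_0-s_{yb})'=0\quad\text{on }\mathcal N.\end{gathered}\tag{9}$$

Call it *approximately solvable* if all left sides are $\approx0$ along some sequence of values of the unknowns, with $l$ allowed to vary. If the machine halts, this holds with $u_0=I$, $s_{xa}=I-2p_{xa}$ and $t_{xa}=I-2\sum_{b\le a}p_{xb}$.

Conversely, take an approximate solution. Multiplying every unknown on the right by $u_0'$, we may assume $u_0=I$. Then $p_{xa}=(I-s_{xa})/2$ satisfies $p_{xa}\approx p_{xa}'\approx p_{xa}^2$, $\sum_ap_{xa}\approx I$, and $p_{xa}p_{yb}\approx0$ on $\mathcal N$. Let $Y_x$ be the symmetric part of $\sum_aa\,p_{xa}$. For each polynomial $f$, we have $f(Y_x)\approx\sum_af(a)p_{xa}$. The choice $f(t)=\prod_a(t-a)$ shows that rounding the eigenvalues of $Y_x$ to $\{1,\ldots,K\}$ gives a matrix $\tilde Y_x\approx Y_x$. Its spectral projections are Lagrange polynomials in $\tilde Y_x$, hence are $\approx p_{xa}$. So the machine halts.

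*Step 2: the matrix $H_1$.* Rename the unknowns $u_i$, and write the $R$ equations (9) as

$$\sum_{b=1}^4\kappa_{r1b}\kappa_{r2b}\,u_{i(r,1,b)}u_{i(r,2,b)}'=0,\qquad1\le r\le R,$$

with signs $\kappa_{rab}$. Form a space $\mathbb R^\nu$ whose coordinate vectors are divided into the following *cells*:

- a cell $\{f_i\}$ for each unknown;
- a cell $\{f_{rab}\}$ for each $r\le R$, $a\le2$, $b\le4$;
- a cell $\{g_{r1},\ldots,g_{r4}\}$ for each equation.

Define

$$A_0=\sum_{r,a,b}(g_{rb}+f_{i(r,a,b)})f_{rab}',\qquad B_0=\sum_{r,a,b}(\kappa_{rab}g_{ra}+f_{i(r,a,b)})f_{rab}'.$$

Let $A=A_0+A_0'$, $B=B_0+B_0'$, $k=2\nu$ and $H_1=\mathrm{diag}(A,-B)$. Then $H_1$ has zero diagonal and $\|H_1\|^2=64R$.

We now view a matrix on $\mathbb R^l\otimes\mathbb R^k$ as a $k\times k$ array of $l\times l$ entries. Call a reflection *standard* if it equals $\begin{pmatrix}0&u'\\u&0\end{pmatrix}$, with $u$ orthogonal and block diagonal over the cells. Denote the blocks of $u$ by $u_i$, $c_{rab}$ and $w_r=(w_{r,ab})_{a,b\le4}$, respectively. Direct multiplication gives

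$$\mathrm{tr}(U\mathbf H_1U\mathbf H_1)=-2\,\mathrm{tr}(u\mathbf Au'\mathbf B)=-4\sum_{r,a,b}\langle\kappa_{rab}w_{r,ab}+u_{i(r,a,b)},\,c_{rab}\rangle.$$

Since $\sum_b\|w_{r,ab}\|_2^2=1$, completing squares yields

$$\varphi(U,\mathbf H_1)=\frac78-\frac1{32R}\sum_{r,a,b}\Big\{\big\|w_{r,ab}-\tfrac12\kappa_{rab}c_{rab}\big\|_2^2+\tfrac12\big\|u_{i(r,a,b)}-c_{rab}\big\|_2^2\Big\}.\tag{10}$$

If (10) tends to $7/8$, the orthogonality relations $\sum_bw_{r,1b}w_{r,2b}'=0$ show that the $u_i$ approximately solve (9).

Conversely, given an approximate solution, put $c_{rab}=u_{i(r,a,b)}$. The $2l\times4l$ matrix $X_r=(\kappa_{rab}c_{rab}/2)_{a,b}$ satisfies $X_rX_r'\approx I$. Replace its singular values by one and complete it to an orthogonal matrix $w_r$. Then (10) tends to $7/8$.

*Step 3: the matrix $H_2$.* Number the cells $v=1,\ldots,L$, with sizes $k_v$ and $k_1=1$. Let $H_2$ be diagonal, equal to $\eta_v+\xi_v$ on cell $v$ of the first copy of $\mathbb R^\nu$, and to $\eta_v-\xi_v$ on cell $v$ of the second. Require $\sum k_v\eta_v=0$ and

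$$\eta_1+\xi_1>\cdots>\eta_L+\xi_L>\eta_L-\xi_L>\cdots>\eta_1-\xi_1.\tag{11}$$

For every $l$, the maximum (5) for $\mathbf H_2$ equals $\sum k_v\xi_v^2/\sum k_v(\xi_v^2+\eta_v^2)$, and every standard reflection attains it.

On the convex set just described, this ratio is one when $\eta=0$. It tends to $k/\{2(k-1)\}<7/8$ as the eigenvalues approach $(k-1,-1,\ldots,-1)$. It therefore equals $7/8$ at some point, where $\sum k_v\xi_v^2=7\sum k_v\eta_v^2$.

On the hyperplane $\sum k_v\eta_v=0$, this equation is defined by a nondegenerate indefinite rational quadratic form in $2L-1\ge5$ variables. By Meyer's theorem (Serre [15], Chapter IV), the form has a nonzero rational zero. Projection from that zero shows that the rational zeros are dense among the real ones. An exhaustive search thus finds a rational $H_2$ satisfying (11) with maximum $7/8$. Put $\mathcal K=\mathrm{span}\{H_1,H_2\}$, so that $e_\infty(\mathcal K)\le7/8$.

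*Step 4: conclusion.* For standard $U$, the matrix $U\mathbf H_2U$ is diagonal. Hence $\mathrm{tr}(U\mathbf H_2U\mathbf H_1)=0=\langle H_1,H_2\rangle$, and the minimum of $\varphi(U,\cdot)$ over $I_l\otimes\mathcal K$ is (10). By Steps 1 and 2, $e_\infty(\mathcal K)=7/8$ if the machine halts.

Now suppose $e_\infty(\mathcal K)=7/8$. Take reflections with $\liminf\varphi(U,\mathbf H_j)\ge7/8$ for $j=1,2$. The $k\times k$ matrix $\pi_{\alpha\beta}=\|U_{\alpha\beta}\|_2^2$ is doubly stochastic, and

$$l^{-1}\mathrm{tr}(U\mathbf H_2U\mathbf H_2)=\sum_{\alpha,\beta}\pi_{\alpha\beta}(H_2)_{\alpha\alpha}(H_2)_{\beta\beta}.$$

By Birkhoff's theorem, each limit point of $\pi$ is a mixture of permutations that minimize the right side. By (11) and the rearrangement inequality, these permutations carry each cell onto the same cell of the other copy.

Thus $U\approx\begin{pmatrix}0&u'\\u&0\end{pmatrix}$, where $u$ is block diagonal over the cells and $u'u\approx I$. Replacing the singular values of each block by one gives standard reflections for which (10) tends to $7/8$. So the machine halts.

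We have shown that $e_\infty(\mathcal K)=7/8$ if the machine halts, and $e_\infty(\mathcal K)<7/8$ otherwise. An approximation algorithm, run with $\delta\downarrow0$, would eventually certify the strict inequality. Running it alongside the machine would decide the halting problem. ∎

7.5. *Proof of Theorem* 4. We may assume that $S$ is nonsingular. Let $z$ consist of the stacked rows of $\Omega'YS^{-1/2}$. Given $Y$, that matrix is uniform on $\{Z:Z'Z=mI\}$. We may therefore write $z=(I\otimes S_g^{-1/2})g$, where $g=(g_1',\ldots,g_m')'$ is standard normal, independent of $S$, and $S_g=m^{-1}\sum g_ig_i'$. Note that $|z|^2=mk$ and $|z-g|=O_{\rm P}(1)$. For nonrandom $A_m$ bounded in operator norm, Chebyshev's inequality gives

$$g'A_mg=\mathrm{tr}A_m+o_{\rm P}(m),\qquad z'A_mz=\mathrm{tr}A_m+o_{\rm P}(m).\tag{12}$$

For a candidate $\Sigma$, put $N=S^{-1/2}\Sigma S^{-1/2}$ and $H=H(\Sigma)=kN/\mathrm{tr}N-I$. By Assumptions A1 and A2, with probability tending to one, all these $H$ lie in a fixed compact convex set $\mathcal D\subset\mathcal S_k$ that contains zero and on which $I+H$ is positive definite. Complete $F_1$ to an orthogonal matrix $(F_1,F_2)$. Put $b=F_1'\mathbf HF_2$ and $B=b(I+F_2'\mathbf HF_2)^{-1}$. By (7),

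$$q_m(H):=Q(I\otimes\Sigma)-Q(I\otimes S)=z'D_m(H)z,$$

where $D_m=F_2B'BF_2'-F_1BF_2'-F_2B'F_1'$.

The matrix $D_m$ and its first three derivatives are bounded in operator norm, uniformly in $m$ and $H\in\mathcal D$. Furthermore, $\mathrm{tr}D_m=\|B\|^2\ge\|b\|^2/k^2$, and $\|b\|^2/m\to e\|H\|^2/2$ by Assumption A3. By (12) and equicontinuity,

$$q_m(H)/m\ge e\|H\|^2/(2k^2)-o_{\rm P}(1)\quad\text{uniformly on }\mathcal D.\tag{13}$$

By Taylor's theorem and (12), again uniformly,

$$q_m(H)=-z'\Gamma(H)z+m\|H\|^2\{e/2+o_{\rm P}(1)+O(\|H\|)\},\tag{14}$$

where $\Gamma(H)=(\mathbf H-U_m\mathbf HU_m)/2$.

We next find the limit of the linear term. We have $\mathrm{tr}\,\Gamma(H)=0$ and $\|\Gamma(H)\|^2=\langle\Gamma(H),\mathbf H\rangle=2\|b\|^2$. By polarization, $\langle\Gamma(H),\mathbf K\rangle/m\to e\langle H,K\rangle$ for every symmetric $K$. Expanding $S_g^{-1/2}$ and using (12),

$$\begin{aligned}z'\Gamma(H)z&=g'\Gamma(H)g-g'\Gamma(H)\{I\otimes(S_g-I)\}g+O_{\rm P}(1)\\&=g'\{\Gamma(H)-e\mathbf H\}g+o_{\rm P}(\sqrt m).\end{aligned}$$

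The last matrix in braces is traceless and bounded in operator norm. Its squared norm divided by $m$ tends to $e(1-e)\|H\|^2$. The Lindeberg theorem and linearity in $H$ now give

$$m^{-1/2}z'\Gamma(\cdot)z\ \xrightarrow{d}\ \sqrt{e(1-e)}\,\langle G,\cdot\rangle,$$

independently of $\Xi$.

Since $H(\Sigma_0)=O_{\rm P}(m^{-1/2})$, (14) gives $q_m\{H(\Sigma_0)\}=O_{\rm P}(1)$. If $M$ is not true, $H(\mathcal C_M)$ is bounded away from zero with probability tending to one, and (13) proves the assertion for $M$. If $M$ is true, its minimizing $H$ is $o_{\rm P}(1)$ by (13), and then $O_{\rm P}(m^{-1/2})$ by (14).

Finally, for $\Sigma=\Sigma_0^{1/2}(I+t/\sqrt m)\Sigma_0^{1/2}$, we have $\sqrt m(N-I)=L_m(t-\Xi_m)L_m'$, where $L_m=S^{-1/2}\Sigma_0^{1/2}\to I$ in probability. In an almost surely convergent representation, the sets $\sqrt m\,H(\mathcal C_M)$ therefore converge to $(\mathcal T_M-\Xi)^\circ$. Scale invariance gives $\mathcal T_M+\mathbb RI=\mathcal T_M$. Hence, jointly in the true $M$, the minimum of $q_m$ over $H(\mathcal C_M)$ converges in distribution to

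$$\begin{aligned}&\inf_{h\in(\mathcal T_M-\Xi)^\circ}\Big\{\frac e2\|h\|^2-\sqrt{e(1-e)}\,\langle G,h\rangle\Big\}\\&\qquad=\frac12\mathrm{dist}^2(\sqrt e\,\Xi+\sqrt{1-e}\,G,\mathcal T_M)-\frac{1-e}2\|G^\circ\|^2.\end{aligned}$$

Subtracting the same expression for $M_{\rm f}$ gives (6). Under the stated thresholds, with probability tending to one, all true models are inside the fence and all others are outside. ∎
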